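# Markovian Coupling Fails for the 2×2 Heat-Bath Chain on Contingency Tables with Three Rows

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cryan, Dyer, Goldberg, Jerrum and Martin [2] used multicommodity flows to show that the $2\times2$ heat-bath chain on contingency tables mixes rapidly for any constant number of rows. For two rows, Dyer and Greenhill [4] had obtained something stronger, a fast Markovian coupling. We show that this stronger property ends at two rows. For every constant $m\ge3$ and all large $n$, we give $m\times n$ margins on which every Markovian coupling, started from independent uniform tables, needs more than $\exp(n^\gamma)$ steps to meet, with high probability. Here $\gamma=\gamma(m)>0$. The table sum is $O(n^3)$ for $m=3$ and has $O(n)$ bits for larger $m$, so the chain itself mixes in time polynomial in $n$. The same lower bound holds for coupling from the past with this chain.

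## 1 Introduction

Let $r=(r_1,\dots,r_m)$ and $c=(c_1,\dots,c_n)$ be lists of positive integers with a common total $N$. The *contingency tables* with these margins are the non-negative integer matrices whose rows add up to $r$ and whose columns add up to $c$. They form a set $\Sigma_{r,c}$. The heat-bath chain $\mathcal M_{2\times2}$ samples from this set by repeatedly redrawing a random $2\times2$ subtable.

Cryan et al. [2] proved that, for constant $m$, the chain mixes in time polynomial in $n$ and $\log N$. We ask whether their theorem can be strengthened to a bound on the meeting time of a Markovian coupling. Such a bound is what a path coupling proof [1] would give, and it is necessary for efficient exact sampling by coupling from the past [11].

The answer is no, for every constant $m\ge3$. On suitable margins with $\log N=O(n)$, two independent uniform tables stay apart for $\exp(n^\gamma)$ steps with high probability, under every Markovian coupling. They do not even become equal up to a permutation of the columns. This is a lower bound on coupling times, for instances whose mixing time is polynomial.

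We now describe the earlier work. Dyer and Greenhill [4] analysed the two-rowed chain by path coupling. In the conference version [3] they considered two chains for tables with more rows, and showed that a direct extension of their argument fails for both. This left open the use of other metrics and other couplings. Kijima and Matsui [7] obtained a polynomial-time exact sampler for two rows by applying coupling from the past to a variant of the chain. Wicker [14] extended their method to more rows, but not in polynomial time.

Polynomial gaps between mixing times and Markovian coupling times are known for related chains. See Smith [12] for the Gibbs sampler on the simplex, and Nestoridi and Nguyen [9] for tables over $\mathbb Z/q\mathbb Z$. Recently Fu, Qin and Wang [6] proved rapid mixing of the swap chain on binary tables, and an exact sampler for arbitrary margins, with expected polynomial running time, was announced in [10]. Neither result concerns couplings of $\mathcal M_{2\times2}$.

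The closest predecessor of our theorem is due to Kumar and Ramesh [8]. They constructed graphs on which the Jerrum–Sinclair chain for matchings mixes rapidly, while every Markovian coupling takes exponential time. We follow their overall plan of showing that nearby copies tend to separate. With three rows there is no graph to design, and the separation has to come from the sizes of the entries.

Our tables have two rows whose entries are slightly smaller than $n$. Suppose that two such tables differ in only a few columns. If the differences are numerically small, then the chance of shrinking them is at most comparable to the chance of a jump to a large difference. If they are large, then they spread to new columns much faster than columns can be repaired. Section 4 turns this into a proof of our main result, Theorem 3. Section 5 gives its consequences.

## 2 Definitions

A step of $\mathcal M_{2\times2}$ does nothing with probability $1/2$. Otherwise it picks a uniform pair of rows and a uniform pair of columns. It then redraws their four common entries uniformly, subject to preserving all margins. Let $P$ be the transition matrix. It is symmetric, so the uniform distribution is stationary.

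A *Markovian coupling* is a process $(X_s,Y_s)$, adapted to some filtration, such that $X_{s+1}$ and $Y_{s+1}$ have conditional laws $P(X_s,\cdot)$ and $P(Y_s,\cdot)$ given the past. Their joint law may depend on the whole history.

Next we define the margins. Fix $m\ge3$. For a small constant $\varepsilon>0$, put
$$\kappa=\lfloor n^\varepsilon\rfloor,\qquad \lambda=\lfloor n/\kappa^7\rfloor,\qquad K=n/\lambda ,$$
so that $\kappa^7\le K\le2\kappa^7$. Let $\Theta=4n^2$ if $m=3$, and $\Theta=2^n$ otherwise. We take
$$r_1=r_2=n\lambda,\qquad r_3=\dots=r_m=n\Theta,\qquad c_1=\dots=c_n=2\lambda+(m-2)\Theta. \tag{1}$$

The analysis uses four more parameters:
$$k=\kappa^2,\qquad H=\kappa^h,\qquad B=100H,\qquad R=\lfloor\lambda^{1/10}\rfloor .$$
The constant integer $h\ge3$ is chosen in Section 4.5. All constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $m$, and not on $h$ or $\varepsilon$.

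A quantity is *negligible* if it is at most $H^{O(1)}/R$, and we write $\eta$ for any such quantity. Only finitely many occur. Having chosen $h$, we choose $\varepsilon<1/100$ so small that all of them tend to zero. We always assume that $n$ is large.

## 3 Background

The first two theorems give the context for our result. They are not used in its proof.

**Theorem 1 (Cryan et al. [2])** *For constant $m$, the chain $\mathcal M_{2\times2}$ is within variation distance $1/4$ of uniform, from any start, after a number of steps polynomial in $n$ and $\log N$.*

**Theorem 2 (Dyer and Greenhill [4])** *For $m=2$ there is a Markovian coupling under which any two tables meet within $O(n^2\log N)$ steps with probability at least $3/4$.*

We will need a transportation cost on $\mathbb N^2$, where $\mathbb N=\{0,1,\dots\}$. All distances use the $\ell_1$ norm $|\cdot|$. The *corner* is the set $\{x:|x|\le R\}$, and $d(x)=\max\{|x|-R,0\}$ is the distance to it.

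Let $\zeta$ be a finite multiset of signed points. A *pairing* groups some of them into disjoint pairs of opposite sign. It pays $|p-q|$ for each pair $(p,q)$, and $d(p)$ for each unpaired point $p$. Let $\operatorname{cost}(\zeta)$ be the least total payment. This treats the corner as a reservoir, as Figalli and Gigli [5] treat the boundary of a domain.

Kantorovich–Rubinstein duality (see [13]), applied with the corner collapsed to a point, gives
$$\operatorname{cost}(\zeta)=\max_f\sum_{p\in\zeta}\operatorname{sign}(p)f(p),$$
where $f$ ranges over the 1-Lipschitz functions that vanish on the corner. Hence the cost is subadditive and is unchanged by reversing all signs. It depends only on the net signed counts outside the corner.

## 4 Analysis of an arbitrary coupling

This section is devoted to the following theorem.

**Theorem 3** *For each $m\ge3$ there are $\varepsilon,\gamma>0$ such that the following holds for all large $n$. Take the margins (1), and any Markovian coupling of $\mathcal M_{2\times2}$ in which $X_0$ and $Y_0$ are independent and uniform. With probability at least $1-\exp(-n^\gamma)$, for every $s\le\exp(n^\gamma)$, the table $X_s$ differs in at least $n^\gamma$ columns from every column permutation of $Y_s$.*

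Subsection 4.1 describes the motion of a single table. Subsection 4.2 classifies the steps of a coupling, and Subsection 4.3 controls the exceptional steps. Subsections 4.4 and 4.5 show that the tables cannot differ in about $k$ columns for long, whether the differences are large or small. In Subsection 4.6 we see that this leaves too little time for repairs.

### 4.1 The first two rows

We identify column $j$ of $X$ with the point $(X[1,j],X[2,j])\in\mathbb N^2$. The list of these $n$ points is the *projection* of $X$. The three *coordinates* of a point $x$ are $x_1$, $x_2$ and $x_1+x_2$.

In the next definition, $a_1$ is a large absolute constant. The constant $A\ge1$ comes from Lemma 6, whose proof does not use (T6), and $a_2>0$ is small in terms of $A$.

**Definition 4** *A table is* typical *if the following hold.*

- (T0) *Every entry in rows $3,\dots,m$ is at least $2n\lambda$.*
- (T1) *Every column has $|x|\le\kappa\lambda$.*
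- (T2) *Each coordinate takes any given value on at most $3K$ columns.*
- (T3) *At most $\kappa$ columns lie within $\lambda^{2/5}$ of any point of $\mathbb N^2$.*
- (T4) *For each $z\ne0$, at most $K^3$ ordered pairs of columns have difference $z$.*
- (T5) *The average over the columns $u$ of the following quantity is at most $a_1$:*
$$\frac{\lambda}{\sqrt{(u_1+1)(u_2+1)}}+\sum_{i=1}^2\Big(\frac{\lambda}{u_i+1}\Big)^{3/4}.$$
- (T6) *At least $a_2n$ columns lie in the square $U=[(2A+7)\lambda,(2A+8)\lambda]^2$.*

**Lemma 5** *A uniform table is typical with probability $1-\exp(-\Omega(\kappa))$. Also, let $\Pi$ be the set of lists of $n$ points with sum $(n\lambda,n\lambda)$. Then for all $\mathcal A\subseteq\Pi$,*
$$\Pr[\text{(T0) holds and the projection lies in }\mathcal A]\le|\mathcal A|/|\Pi|. \tag{2}$$

**Proof:** In a table satisfying (T0), we can replace the projection by any member of $\Pi$ and compensate in row 3. So the tables with (T0) and a given projection inject into the tables with any other projection. This gives (2).

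For $m=3$, (T0) always holds. For $m\ge4$, suppose that $X[i,j]<2n\lambda$ with $i\ge3$. Row $i$ and column $j$ each have another entry of size at least $\Theta/2$. Altering the $2\times2$ subtable through these entries gives at least $\Theta/2$ tables. Each table arises at most $2mn^2\lambda$ times in this way, for given $i,j$. So (T0) fails with probability $\exp(-\Omega(n))$.

By (2), it remains to consider a uniform member of $\Pi$. This has the law of $2n$ independent geometric variables of mean $\lambda$, conditioned on the two row sums. Each row has the right sum with probability
$$\frac{1}{\lambda+1}\Pr\big[\operatorname{Bin}\big(n(\lambda+1),\tfrac1{\lambda+1}\big)=n\big]\ge n^{-O(1)},$$
because $n$ is the mode. We may therefore drop the conditioning.

The geometric tail gives (T1), after which all union bounds have polynomial size. The expected counts in (T2), (T3) and (T6) are at most $K$, at most $1$, and $\Omega(n)$ respectively. The quantity in (T5) has mean $O(1)$ and is at most $3\lambda$. Chernoff bounds give these four properties.

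For (T4), let $j=\lceil\kappa K^2\rceil$. There are $j$ disjoint pairs with difference $z$ with probability at most $(n^2\lambda^{-2})^j/j!\le\exp(-\kappa)$. If there are fewer, (T3) bounds the number of all such pairs by $4\kappa j\le K^3$. $\square$

Under (T0), rows $3,\dots,m$ never constrain a change in the first two rows. A step therefore leaves the projection alone, or *updates* two columns by
$$(x,u)\longrightarrow(x',u')=(x+te,\;u-te).$$
We call $u$ the *partner* of $x$. The *direction* $e$ is *axial*, namely $(1,0)$ or $(0,1)$, or it is the *diagonal* $(1,-1)$. The *shift* $t$ is uniform on the integers in
$$[-x_1,u_1],\qquad[-x_2,u_2],\qquad[-\min\{x_1,u_2\},\min\{x_2,u_1\}]$$
respectively. Each direction fixes one coordinate and changes the other two by $\pm t$.

A given column is updated in direction $e$ with probability $\omega_e/n$, with a uniform partner. Here $\omega_e=(m-2)/\binom m2$ for axial $e$, and $\omega_e=1/\binom m2$ for the diagonal.

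The *rate* of an event at the next step is $n\lambda$ times its probability given the past. Thus each column is updated at a rate of order $\lambda$.

To control columns that are near an axis or far from the origin, put $g=1+g_1+Mg_2+g_3$, where $M\ge1$ is a constant and
$$g_1(x)=\frac{\lambda}{|x|+1},\qquad g_2(x)=\sum_{i=1}^2\Big(\frac\lambda{x_i+1}\Big)^{1/4},\qquad g_3(x)=\frac{|x|}\lambda .$$

**Lemma 6** *For suitable constants $M$, $A$ and $a_3>0$, every column $x$ of a typical table has the following properties.*

*(i) Fix a direction $e$, and prescribe at most $j$ shifts for each partner. Then $x$ is updated in direction $e$ with a prescribed shift at rate $O(jg(x))$. This rate is also $O(j\kappa)$ for axial $e$, and $O(j\kappa+jg_1(x))$ for the diagonal.*

*(ii) Let $\hat g=\max\{g(x'),g(u')\}$, and let $\mathbb E_e$ be expectation over an update of $x$ in direction $e$. Then*
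$$\sum_e\omega_e\big(\mathbb E_e\hat g-g(x)\big)\le a_3\big(A/2-g(x)\big).$$

**Proof:** (i) The rate is at most $j\lambda$ times the average of $1/L$ over partners, where $L$ is the number of possible shifts. For axial $e$ we have $L=x_i+u_i+1$. For the diagonal, $L$ has this form or equals $|x|+1$ or $|u|+1$.

By (T5), the average of $\lambda/(|u|+1)$ is $O(1)$. Since $x_i+u_i+1\ge(x_i+1)^{1/4}(u_i+1)^{3/4}$, the average of $\lambda/(x_i+u_i+1)$ is $O(g_2(x))$. By (T1) and (T2), this last average is also $O(\log n)=O(\kappa)$.

(ii) Let $z$ be uniform on an interval of $\mathbb N$ containing $b$. Comparison with an integral gives
$$\mathbb E(z+1)^{-\beta}\le(b+1)^{-\beta}/(1-\beta)\qquad(0<\beta<1). \tag{3}$$

In direction $(1,0)$, both $x_1'$ and $u_1'$ are uniform on an interval containing $u_1$. We have $|x'|+1\ge(x_1'+1)^{3/4}(x_2+1)^{1/4}$ and $|u'|+1\ge\sqrt{(u_1'+1)(u_2+1)}$. Also $\mathbb E\max\{x_1',u_1'\}\le\frac34(x_1+u_1)+1$ for each partner. Averaging over partners with (3) and (T5) gives
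$$\begin{aligned}
\mathbb E_e[g_1(x')+g_1(u')]&=O(g_2(x)+1),\\
\mathbb E_e[g_2(x')+g_2(u')]&\le(\lambda/(x_2+1))^{1/4}+O(1),\\
\mathbb E_e\max\{g_3(x'),g_3(u')\}&\le g_3(x)-x_1/(4\lambda)+O(1).
\end{aligned}$$
Direction $(0,1)$ is symmetric.

A diagonal update preserves $g_1$ and $g_3$ on both columns. By (3), it multiplies each $g_2$ by at most $4/3$ in expectation. The partner contributes $O(1)$ on average.

Let $\omega$ be the axial weight, which is at least the diagonal weight. The left side of (ii) is then at most
$$\omega\big(-2g_1+O(g_2)-\tfrac23Mg_2-\tfrac14g_3\big)+O(M),$$
evaluated at $x$. Choose $M$ large, and then $A$ large. $\square$

### 4.2 The steps of a coupling

Suppose that $X$ and $Y$ are typical. For $p$ outside the corner, let $\nu(p)$ be the number of columns of $X$ at $p$ minus the number of columns of $Y$ at $p$. We view $\nu$ as a multiset of signed points, called *defects*. Positive defects belong to $X$ and negative ones to $Y$. Let $\|\nu\|$ be their number, and put
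$$W=\min\{H,\operatorname{cost}(\nu)\}.$$
Note that $W\ge\min\{H,\|\nu\|/2\}$. Primes denote values after a step.

An update with $t\ne0$ is a *move*. Its four *ends* are the *inputs* $x,u$ and the *outputs* $x',u'$. Its two *sides* are $(x,x')$ and $(u,u')$. Every move satisfies
$$x+u=x'+u'. \tag{4}$$

Give the sign $+$ to the outputs of the move of $X$ and the inputs of the move of $Y$, and the sign $-$ to the other ends. Then $\nu'$ is obtained from $\nu$ by adding the signed ends that lie outside the corner. In particular, $\|\nu\|$ changes by at most 8 in a step.

Two points are *$\ell$-aligned* in a coordinate if its values on them differ by at most $\ell$.

**Definition 7** *A move is an* accident *if one of its ends is within $3R$ of a defect, and either*

- (A1) *an end on the other side is within $3R$ of a defect or of the origin, or*
- (A2) *the move is axial, and the other end on the same side is within $3R$ of the origin.*

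*Let $\ell\in\{0,B\}$. A move is an $\ell$-*coincidence *if*

- (C1) *an output is within $\ell$ of a defect.*

*It is also an $\ell$-coincidence if one input is at a defect, the other input is $u$, and one of the following holds:*

- (C2) *$u$ is $\ell$-aligned with a defect in some coordinate;*
- (C3) *an output is $\ell$-aligned with a defect or with $u$, in a coordinate that the move changes;*
- (C4) *an output is within $\ell$ of a column of the table;*
- (C5) *the table has a column at $u+p-q$, for some defects at distinct points $p,q$.*

*Defects and columns are taken before the step. A step is $\ell$-*quiet *if it has no accident, has no $\ell$-coincidence, and does not increase $\|\nu\|$.*

Every $B$-quiet step is $0$-quiet.

**Lemma 8** *(i) If a step without an accident decreases $\|\nu\|$, then some move has both ends of one side at defects.*

*(ii) Every $0$-quiet step is of one of the following four kinds.*

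- Idle: *$\nu$ is unchanged. Either no end is at a defect, or the two moves have the same inputs and outputs.*
- Solo: *one defect $p$ is replaced by its output $p'$, with $|t|\le R$. The other table moves no column at a defect.*
- Carry: *$X$ moves a positive defect $p$ and $Y$ moves a negative defect $q$, with the same direction, partner point and shift. They are replaced by $p'$ and $q'$.*
- Pass: *$X$ and $Y$ move such defects $p,q$ with the same partner point, in a common direction parallel to $p-q$, and $p'=q'$. They are replaced by the outputs of their partners.*

*In a carry or a pass, the two defects are translated by the same vector.*

**Proof:** Assume that there is no accident and that no side has both ends at defects. This holds in a $0$-quiet step, by (C1). By (A1), each move then has at most one end at a defect. Call the move *touching* if it has one.

The other three ends of a touching move lie outside the corner. This follows from (A1), (A2), and the fact that diagonal moves preserve $|x|$. If an input of a move equals an output, then by (4) its ends cancel in pairs. Such a move is not touching, and we discard it.

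Now cancel coincident ends of opposite signs. Each cancelled pair consists of an input of each move or an output of each move. If three pairs cancel, then so does the fourth, by (4), and the step is idle.

Otherwise each touching move keeps at least one of its three other ends, which adds 1 to $\|\nu\|$. Its end at a defect subtracts at most 1. This proves (i).

In a $0$-quiet step equality must hold throughout. If no move is touching, the step is idle. Otherwise each touching move has exactly two of its other ends cancelled. Its end at a defect is an input, by (C1), and removes a defect of its own table. All surviving ends of a non-touching move lie in the corner.

Suppose that only one move is touching, say $(p,u)\to(p',u')$. There are three choices for its cancelled ends.

- If they are $p',u'$, then $p+u$ is a sum of two corner points, which is impossible.
- If they are $u,p'$, then $u'-p$ is a difference of two corner points, contrary to (A1).
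- If they are $u,u'$, then $te$ is a difference of two corner points, and the step is a solo.

Suppose that both $(p,u)\to(p',u')$ and $(q,v)\to(q',v')$ are touching. If both outputs cancel, then $v=u+p-q$. Since $v$ is outside the corner and is not a defect, both tables have a column there, contrary to (C5). So $u=v$, and one output is shared.

- If $u'=v'$, the step is a carry.
- If $p'=q'$, then $p'$ agrees with $q$ in the coordinate fixed by the second move. By (C3) the directions agree, and the step is a pass.
- If $p'=v'$, then $p'$ agrees with $u$ in some coordinate, contrary to (C2) or (C3). The case $u'=q'$ is symmetric.

The last assertion follows from (4). $\square$

The next lemma is the analogue of part (i) for $W$.

**Lemma 9** *Let $1\le\ell\le W$. If a step without an accident gives $W'<\ell$, then some move has a side with both ends within $3\ell$ of the set of defects.*

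**Proof:** Suppose not. By (A1), each move has at most one end within $3\ell$ of the defects. So for some $b\in\{0,\ell,2\ell\}$, no end has its distance from the defects in $(b,b+\ell]$. Let $\zeta_1$ consist of the *near* ends, those at distance at most $b$, and let $\zeta_2$ consist of the other ends.

A pairing of cost less than $\ell$ cannot cross the gap. Hence $W'=\operatorname{cost}(\nu+\zeta_1)+\operatorname{cost}(\zeta_2)$. We show that $\operatorname{cost}(\zeta_1)\le\operatorname{cost}(\zeta_2)$. Subadditivity then gives the contradiction $W'\ge\operatorname{cost}(\nu)\ge\ell$.

We may assume that some move has a near end $x$. Let $\bar x$ be the other end on its side, and fix an optimal pairing of $\zeta_2$. No two ends of this move are paired together. Otherwise, by (4), a second end would lie within $\ell$ of $x$, and so within $3\ell$ of the defects. By (A1), the two ends on the other side are too far from the corner to be unpaired. They are therefore paired with ends of the other move.

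Suppose first that $\bar x$ is also paired. The remaining end $y$ of the other move has the opposite sign to $x$. By (4), $|x-y|$ is at most the total length of the three pairs. If $y$ is near, then $\operatorname{cost}(\zeta_1)\le|x-y|$. If not, it is unpaired, and $\operatorname{cost}(\zeta_1)=d(x)\le|x-y|+d(y)$. Both bounds suffice.

Suppose instead that $\bar x$ is unpaired. Then $d(\bar x)<\ell$, so by (A2) the move is diagonal and $d(\bar x)=d(x)$. If the other move has a near end $y$, then one of its ends in $\zeta_2$ is unpaired. By the same reasoning this end is $\bar y$, and $d(\bar y)=d(y)$. Leaving all of $\zeta_1$ unpaired thus costs at most $\operatorname{cost}(\zeta_2)$. $\square$

Call the state $(X,Y)$ *clean* if the following three conditions hold, and *dirty* otherwise.

- Every defect has norm greater than $2R$.
- No two defects of the same sign are $B$-aligned in any coordinate.
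- Each defect has exactly one column of its own table within distance $B$.

In a clean state, a defect is a single column of its own table, and the other table has no column at that point. So an idle step moves no defect. Also, any column of either table within $B$ of a defect is itself a defect of that table.

If the state is clean and $W<H$, the defects split uniquely into opposite pairs of length less than $H$. We call these pairs *dipoles*. Their lengths add up to $W$, and defects in different dipoles differ by more than $99H$ in every coordinate.

**Lemma 10** *Suppose that $\|\nu\|<k$.*

*(i) There is a non-negative integer function $\Psi=O(k^2)$ of the state that vanishes exactly in clean states and does not increase in $B$-quiet steps. In a dirty state, the steps that decrease $\Psi$ or are not $B$-quiet have rate $\Omega(\lambda)$.*

*(ii) Consider a $B$-quiet step from a clean state. If $W=H$, then $W'=H$. If $W<H$, then either $W'=H$, or the step is idle, or it is a carry or pass of one dipole.*

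**Proof:** (i) Let $\Psi$ be the sum of three counts:

- the number of defects of norm at most $2R$;
- the number of $B$-alignments between defects of equal sign, counted separately in each coordinate;
- the sum over defects of the number of columns of their own table within distance $B$, less one.

By (T3), $\Psi=O(k^2)$.

In a $B$-quiet step, no old defect gains a nearby column, by (C1). A new defect has no other nearby column in its table, by (C2) and (C4). By (C2) and (C3), it can only inherit alignments from the defect it replaces, in the fixed coordinate. By (A1) and (A2), it has norm at most $2R$ only if it inherits that norm in a diagonal move. So $\Psi$ does not increase.

In a dirty state, choose a defect $p$ that contributes to $\Psi$. Choose an axial direction, which in the case of an alignment should change the coordinate concerned. A column at $p$ in the table of $p$ moves in this direction at rate $\Omega(\lambda)$, since $t=0$ has rate $O(\kappa)$. If the step is $B$-quiet and idle, then $p$ loses a nearby column. If it is $B$-quiet and not idle, the chosen contribution disappears.

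(ii) The first claim follows from Lemma 9 and (C1). For the second, any other $B$-quiet step removes exactly one member of some dipole. By (C1), the remaining member has no defect within $H$ of it, so $W'=H$. $\square$

### 4.3 Rates and time averages

Start the coupling, with an arbitrary history, from typical tables satisfying $k/2\le\|\nu_0\|<k$. A *trial* runs until the first time $\sigma$ at which one of the following happens:

- $\|\nu\|\ge k$;
- $\|\nu\|\le\|\nu_0\|-\kappa$;
- a table is not typical;
- an accident has just occurred;
- $n\lambda$ steps have been taken.

We work within one trial until Subsection 4.6. In particular, $k/3\le\|\nu\|<k$ before time $\sigma$. For an adapted quantity $F$, write
$$\langle F\rangle=\frac1{n\lambda}\,\mathbb E\sum_{s<\sigma}F_s .$$
Then $\langle1\rangle\le1$. If an event has rate $\rho$, its expected number of occurrences is $\langle\rho\rangle$.

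Let $G=\sum_pg(p)$, summed over the defects. Let $\rho_{\rm acc}$ be the rate of accidents, and $\rho_\ell$ the rate of steps that are not $\ell$-quiet.

**Lemma 11** *(i) $\rho_{\rm acc}=O(1/\kappa+\kappa^2\lambda^{-1/8}G)$.*

*(ii) The $\ell$-coincidences have rate at most $\kappa^{O(1)}(\ell+1)^2G$.*

*(iii) In a clean state, decreases of $\|\nu\|$ without an accident have rate $O(G)$.*

**Proof:** (i) For (A1), fix the direction and the centres of the two balls of radius $3R$. There are $O(k^2)$ choices. A given pair of columns is updated at rate $O(1/K)$. By (T3), at most $\kappa^2$ pairs have both inputs within $\lambda^{2/5}$ of their respective centres.

By (T2), only $O(K^2R^2)$ other pairs have suitable fixed coordinates. For such a pair, a distant input must land in its ball. This allows $O(R)$ shifts, each of size $\Omega(\lambda^{2/5})$, and so has probability $O(R\lambda^{-2/5})$. The total rate is
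$$O\big(k^2(\kappa^2+K^2R^3\lambda^{-2/5})/K\big)=O(1/\kappa).$$

For (A2), the defect $p$ concerned has $\min\{p_1,p_2\}\le6R$, so $g(p)=\Omega((\lambda/R)^{1/4})$. There are at most $2\kappa$ possible inputs, each with $O(R)$ suitable shifts. By Lemma 6(i), the rate is $O(\kappa^2R)=O(\kappa^2\lambda^{-1/8}g(p))$.

(ii) For (C1), fix a defect $p$ and a direction. By (T2), $O(K(\ell+1))$ columns can land within $\ell$ of $p$, each with $O(\ell+1)$ shifts. In the diagonal case these columns have norm at least $|p|/2$. Lemma 6(i) gives rate $O(\kappa K(\ell+1)^2g(p))$.

In the other cases, one input is among the at most $\kappa$ columns at some defect. Conditions (C2) and (C5) allow $O(kK(\ell+1))$ and $O(k^2K^3)$ partners respectively, each used at rate $O(1/K)$. Conditions (C3) and (C4) allow $O(K(\ell+1)^2)$ shifts for each partner, so Lemma 6(i) applies.

(iii) By Lemma 8(i), a defect must move onto another defect. In a clean state there is at most one such target in each direction. Apply Lemma 6(i). $\square$

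A *run* is a maximal interval of clean times $s<\sigma$ joined by $B$-quiet steps. Within a run we identify each defect with its replacement.

Suppose that in each clean state the defects have weights $w(p)\in[0,2H]$, determined by the state. Put $w=0$ in dirty states. The weights are *admissible* if each run has at most $k$ steps at which some weight increases.

**Lemma 12** *We have*
$$\langle G\rangle\le Ak\langle1\rangle+\eta,\qquad\langle G\,\mathbf 1_{\rm dirty}\rangle\le\eta,$$
$$\langle\rho_0\rangle\le\kappa^{O(1)},\qquad\langle\rho_B\rangle\le H^{O(1)},\qquad\langle\rho_{\rm acc}\rangle=o(1).$$
*For admissible weights,*
$$\Big\langle\sum_pw(p)g(p)\Big\rangle\le\frac A2\Big\langle\sum_pw(p)\Big\rangle+\eta, \tag{5}$$
$$\Big\langle\sum_pw(p)\Big\rangle\le2\Big\langle\sum_{|p|\le A\lambda}w(p)\Big\rangle+\eta. \tag{6}$$

**Proof:** By Lemma 8(i), each decrease of $\|\nu\|$ involves an accident or a $0$-coincidence. At most one step of the trial has an accident. The number of increases is at most $k$ plus eight times the number of decreases. So Lemma 11(ii) gives
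$$\langle\rho_\ell\rangle\le\kappa^{O(1)}(\ell+1)^2(1+\langle G\rangle). \tag{7}$$

By Lemma 10(i), $\lambda\langle\mathbf 1_{\rm dirty}\rangle=O(k^2(1+\langle\rho_B\rangle))$. Every defect has $g=O(\lambda/R)$, by (T1). Hence
$$\langle G\,\mathbf 1_{\rm dirty}\rangle\le\eta(1+\langle G\rangle). \tag{8}$$

Now let $F=\sum_pw(p)g(p)$, so that $0\le F\le F^*$ for some $F^*=O(kH\lambda/R)$. At a clean time $s$, let $\Delta_s$ be the sum of $w(p)(\hat g-g(p))$ over the defects updated in the next step. Always $\Delta_s\ge-F^*$. If the step stays within a run and no weight increases, then $\Delta_s\ge F_{s+1}-F_s$, by Lemma 8(ii).

Cut each run at the steps where a weight increases. On each piece, the sum of the $\Delta_s$ is at least $-2F^*$. Since $B$-quiet steps preserve cleanness, the expected number of pieces is at most $(k+1)(1+\langle\rho_B\rangle)$. On the other hand, Lemma 6(ii) gives
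$$\mathbb E\sum_s\Delta_s\le a_3\lambda\Big\langle\sum_pw(p)\big(A/2-g(p)\big)\Big\rangle .$$
With (7), this proves (5) with error term $\eta(1+\langle G\rangle)$.

Take $w=1$ in clean states and add (8). We get $\langle G\rangle\le\frac A2k\langle1\rangle+\eta(1+\langle G\rangle)$, which gives the stated bound on $\langle G\rangle$. Substituting it in (7), (8) and Lemma 11(i) gives the other four bounds, and (5) also follows. Finally, (6) follows from (5) because $g(p)>A$ when $|p|>A\lambda$. $\square$

### 4.4 Large differences

We first show that two different columns cannot always be moved in the same way. A *link* is a pair of opposite defects whose difference is parallel to an axis.

In a clean state, let $(p,q)$ be a link or a dipole, with $p$ positive and $|p|\le A\lambda$. We choose a direction $e$ not parallel to $p-q$, and a 1-Lipschitz function $\psi$ with $\psi(0)=0$, as follows.

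- If $(p,q)$ is a link, let $e$ be the diagonal and $\psi(t)=t$.
- Otherwise, let $e$ be the $i$th axial direction, where $|p_i-q_i|\ge|p-q|/2$, and let $\psi(t)=\max\{\lambda-|t-\lambda|,0\}$.

Put $\chi(u)=\max\{1-\operatorname{dist}(u,U)/\lambda,0\}$. Let $Z_X=\chi(u)\psi(t)$ if $X$ updates $p$ in direction $e$ with partner $u$ and shift $t$, and let $Z_X=0$ otherwise. Define $Z_Y$ in the same way using $q$.

**Lemma 13** *We have $Z_X,Z_Y=O(\lambda)$. Given the past,*
$$n\,\mathbb E|Z_X-Z_Y|=\Omega(\min\{|p-q|,\lambda\}).$$

**Proof:** If $\chi(u)>0$, then $u_1,u_2\in[(2A+6)\lambda,(2A+9)\lambda]$. This gives the first claim.

For such a partner, and $x\in\{p,q\}$, the mean of $\psi(t)$ in the two cases is
$$\tfrac12\big(\min\{x_2,u_1\}-\min\{x_1,u_2\}\big)\qquad\text{or}\qquad\frac{\lambda^2}{x_i+u_i+1}.$$
In either case the values at $p$ and $q$ differ by $\Omega(\min\{|p-q|,\lambda\})$, with a sign that does not depend on $u$.

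By (T6), $\Omega(n)$ partners have $\chi=1$. On the support of $\chi$, the lists of partners in the two tables differ in $O(k)$ columns. These contribute only $O(k\lambda/n)=o(1)$ to $n\,\mathbb E(Z_X-Z_Y)$. $\square$

The point of the next lemma is that its exponent does not depend on $h$.

**Lemma 14** $\langle W\rangle\le\kappa^{O(1)}$.

**Proof: Step 1.** In a clean state, let $S$ be the sum of $\min\{|p-q|,H\}$ over the links, of which there are at most $k$. Put $S=0$ in dirty states. We show that $\langle S\rangle\le\kappa^{O(1)}$.

In any state there are at most $k^2$ links. By Lemma 8(ii), (C2) and (C3), every link present after a $0$-quiet step is inherited from an earlier link. So the expected number of steps that decrease the number of links, or are not $0$-quiet, is $O(k^2(1+\langle\rho_0\rangle))=\kappa^{O(1)}$. Let $\rho$ be the rate of these steps.

In a clean state, apply Lemma 13 to a link with $|p|\le A\lambda$. Suppose that a $0$-quiet step has $Z_X\ne Z_Y$. It is not a carry or pass of $(p,q)$. So exactly one of $p,q$ moves, and it moves diagonally. By (C3), the link is destroyed. Since $|Z_X-Z_Y|=O(\lambda)$, it follows that $\rho=\Omega(\min\{|p-q|,H\})$.

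Give each positive defect the total capped length of its links as its weight, and give negative defects weight zero. Within a run, a surviving link changes length only when exactly one end moves. By (C1), its capped length is then $H$. Each capped length thus increases at most once, and the weights are admissible. By (6), $\langle S\rangle=O(k\langle\rho\rangle)+\eta\le\kappa^{O(1)}$.

**Step 2.** Let $\varphi(z)=\max\{z-R,0\}^2$, and put
$$Q_i=\sum_{p\in\mathbb N^2}\nu(p)\varphi(p_i)\quad(i=1,2),\qquad D=\min\Big\{H,\frac{|Q_1|+|Q_2|}{\lambda}\Big\}.$$
We show that $\langle D\rangle\le\kappa^{O(1)}$.

For an update of $x$ in direction $(1,0)$, define $\xi(u,t)=0$ if $t\ge0$, and
$$\xi(u,-z)=(u_1+z+1)\varphi(z)-(u_1+z)\varphi(z-1)\qquad(z\ge1).$$
The sum over the possible shifts telescopes. So $\xi$ has mean $\varphi(x_1)$, whatever the partner. By (T1), $\xi=O(\kappa^2\lambda^2)$, and $\xi$ is $O(\kappa\lambda)$-Lipschitz in $t$.

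In a clean state, let $\Xi$ be the signed sum of $\xi$ over the defects updated in direction $(1,0)$. Then $n\,\mathbb E\,\Xi=\omega_{(1,0)}Q_1$.

In an idle step, a solo or a carry, $\Xi=0$. A pass in this direction moves a link $(p,q)$, with shifts differing by $|p-q|$. Such passes have probability $O(k/n)$. If $S<H$, then $|p-q|\le S$, and so
$$|Q_1|=O(\kappa^2\lambda\rho_0+\kappa k\lambda S).$$
The same bound holds for $Q_2$. If $S\ge H$, then $D\le S$. Thus $D\le\kappa^{O(1)}(\rho_0+S)$ in every clean state. Dirty states contribute negligibly, so the claim follows from Step 1 and Lemma 12.

**Step 3.** We now bound $W$ in terms of $D$. Consider a clean state with $G\le A\|\nu\|$.

The defects have no perfect matching into opposite pairs of length less than $W/k$. By Hall's theorem, there is a set $\mathcal P$ of defects of one sign with $|\mathcal P|>|\mathcal P^*|$, where $\mathcal P^*$ consists of the opposite defects at distance less than $W/k$ from $\mathcal P$. Each defect has the same chance of being updated diagonally. So, at rate $\Omega(\lambda)$, more members of $\mathcal P$ than of $\mathcal P^*$ are updated diagonally.

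Put $\theta=\lambda/\kappa^3$. Discard the diagonal updates of a defect $p$ in which an output is $\theta$-aligned with $p$ in one of the first two coordinates. This excludes $O(\theta)$ shifts for each partner. By Lemma 6(i), the rate discarded is $O(\theta G)=O(\lambda/\kappa)$, so rate $\Omega(\lambda)$ remains.

Suppose that one of the remaining steps is $0$-quiet. Since $|t|>\theta>R$, it is a carry or pass of some $p\in\mathcal P$ and $q\notin\mathcal P^*$. The pair is translated by a vector $v$ with $|v_1|,|v_2|>\theta$.

For $z$ between $p_i$ and $q_i$, the difference $\varphi'(z+v_i)-\varphi'(z)$ has the sign of $v_i$ and size at least $2(\theta-R)\ge\theta$. So $Q_i$ changes by at least $\theta|p_i-q_i|$. Since $|p-q|\ge W/k$, we obtain $D+D'\ge W/\kappa^5$.

Multiplying the rate by $W/\lambda$ and summing over the trial gives
$$\big\langle W\,\mathbf 1_{{\rm clean},\,G\le A\|\nu\|}\big\rangle=O\Big(\frac H\lambda\langle\rho_0\rangle+\frac{\kappa^5}\lambda\,\mathbb E\sum(D+D')\Big),$$
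where the sum is over the steps that change $\nu$.

Each $D'$ in this sum, except the last, is the next $D$. A step that changes $\nu$ is either not $0$-quiet or updates a column at a defect, and the latter has rate $O(\lambda\kappa k)$. Therefore
$$\mathbb E\sum(D+D')=O\big(H+H\langle\rho_0\rangle+\lambda\kappa k\langle D\rangle\big).$$
By Step 2, the states under consideration contribute at most $\kappa^{O(1)}$ to $\langle W\rangle$.

The weights $W/\|\nu\|$ are admissible, by Lemma 10(ii). By (5), clean states with $G>A\|\nu\|$ contribute at most $\frac12\langle W\rangle+\eta$. Dirty states contribute negligibly, and the lemma follows. $\square$

### 4.5 Small differences

We now show that small differences tend to become large, and seldom become small again.

**Lemma 15** *There is a constant $\alpha\in(0,1/4]$, depending only on $m$, such that $\langle W^{1-\alpha}\rangle=O(1)$ when $h$ is large enough.*

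**Proof:** Let $V=W^{-\alpha}\in(0,1]$. Its *drift* is $n\lambda$ times the conditional mean of $V'-V$. The increments telescope, so $\langle\text{drift}\rangle\ge-1$. Steps with an accident add at most $\rho_{\rm acc}$ to the drift. For the increases caused by other steps, there are three cases.

**Case (a):** The state is dirty. By Lemma 9, an increase of $V$ needs a $B$-coincidence. By Lemmas 11(ii) and 12, the total contribution is negligible.

**Case (b):** The state is clean and $W=H$. By Lemma 9, reaching $W'\le j<H$ requires a defect to move to within $3(j+1)$ of a defect. This has rate $O(kjG)$. The contribution to the drift is therefore at most
$$\sum_{j=1}^{H-1}\big(j^{-\alpha}-(j+1)^{-\alpha}\big)\,O(kjG)=O(kH^{-\alpha}WG).$$
By (5) with weights $W$, and Lemma 14, the total contribution is at most $\kappa^{O(1)}H^{-\alpha}$.

**Case (c):** The state is clean and $W<H$. We write $\delta=|p-q|$ for the length of a dipole $(p,q)$, with $p$ positive.

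We first bound the increase of $V$. Call a move *short* if it takes a defect to a point within $8H$ of it. Any side with both ends within $7H$ of the defects belongs to a short move. Indeed, its input is a defect, and the fixed coordinate keeps its output away from the other dipoles.

Suppose that $W'<W$ without an accident. By Lemma 9, one move is short and displaces a defect by at most $4H$.

We claim that the other move, if there is one, is short or has no end within $5H$ of the defects. Otherwise it has exactly one such end, and its other ends are more than $7H$ away. The defects and ends within $5H$ of the defects would then be odd in number. They would also be more than $H$ from all other ends and from the corner. This forces $W'=H$, proving the claim.

It follows that each dipole, after any displacement of its ends, is more than $H$ from all other points of $\nu'$. Hence $W'\ge\sum\delta'$, where $\delta'$ denotes the new length.

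The two moves cannot both be short moves of the same dipole. In that event the four partner ends must be paired among themselves, by (A1). By (4), this costs at least $\delta-\delta'$, so that $W'\ge W$. Thus each $\delta'$ is determined by at most one move.

At most two dipoles change, and the others have total length at least 2. So $W'/W$ is at least the smallest of the ratios $(\delta'+1)/(\delta+1)$. Consequently
$$V'-V\le V\sum_{\text{short moves}}\max\Big\{\Big(\frac{\delta+1}{\delta'+1}\Big)^\alpha-1,\;0\Big\}.$$

For a given defect and direction, at most $2j+1$ shifts give $\delta'\le j$. The summand, added over all shifts, is therefore at most
$$2\sum_{j=0}^{\delta}\Big(\Big(\frac{\delta+1}{j+1}\Big)^\alpha-1\Big)\le\frac{2\alpha(\delta+1)}{1-\alpha}\le8\alpha\delta .$$
By Lemma 6(i), these increases add at most
$$O(\alpha)\,V\sum_{\text{dipoles}}\delta\,\big(g(p)+g(q)\big) \tag{9}$$
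to the drift.

Next we bound from below the rate $\rho_*$ of steps with $W'=H$. Apply Lemma 13 to a dipole with $|p|\le A\lambda$. We claim that a step with no accident and with $W'<H$ has $|Z_X-Z_Y|=O(H)$.

This is clear unless one of $Z_X,Z_Y$ is non-zero with a shift of size greater than $4H$. Say that this is $Z_X$, arising from the move $(p,u)\to(p',u')$. The argument for $Z_Y$ is the same. By the choice of $\chi$ and $\psi$, we have $|p'|\le(A+3)\lambda$, and all coordinates of $u$ and $u'$ are at least $(A+4)\lambda$.

By cleanness and (A1), the points $p',u,u'$ are more than $H$ from the defects. They are also more than $H$ from each other and from the corner. So they are paired with three ends of the move of $Y$, at total cost less than $H$. By (4), the fourth end is an input within $H$ of $p$, and so it is $q$.

Write this move as $(q,v)\to(q',v')$. The point $q'$ shares a coordinate with $q$, so it is not near $u'$. Hence $|u-v|+|u'-v'|<H$. Since $|t|>4H$, the two moves have the same direction, and their shifts differ by less than $H$. The claim follows because $\chi$ is $(1/\lambda)$-Lipschitz and $\psi$ is 1-Lipschitz.

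If such a step is also $B$-quiet, then $Z_X=Z_Y$, by Lemma 10(ii). A step updates members of at most four dipoles. Summing Lemma 13 over the dipoles therefore gives
$$\sum_{|p|\le A\lambda}\delta=O\big(\rho_*+\rho_{\rm acc}+H\rho_B/\lambda\big). \tag{10}$$
The steps counted by $\rho_*$ contribute $-(V-H^{-\alpha})\rho_*$ to the drift.

To combine the three cases, let $I=\langle W^{1-\alpha}\mathbf 1_{\text{Case (c)}}\rangle$. In Case (c), give the members of each dipole weight $V\delta$, and use weight zero in the other cases. These weights are admissible by Lemma 10(ii), and so are their restrictions to positive defects.

By (5), the total contribution of (9) is $O(\alpha)I+\eta$. By (10), (6) and Lemma 12, the steps with $W'=H$ contribute at most $-\Omega(I)+O(H^{-\alpha}\langle W\rangle)+o(1)$. Using Lemma 14, we obtain
$$-1\le\big(O(\alpha)-\Omega(1)\big)I+\kappa^{O(1)}H^{-\alpha}+o(1).$$

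None of the implied constants depends on $\alpha$ or $h$. Choose $\alpha$ so that the coefficient of $I$ is at most a negative constant. Then choose $h$ so that the term $\kappa^{O(1)}H^{-\alpha}$ and the quantity $H^{-\alpha}\langle W\rangle$ are both at most 1. This gives $I=O(1)$. Cases (a) and (b) add at most $\eta+H^{-\alpha}\langle W\rangle$ to $\langle W^{1-\alpha}\rangle$. $\square$

### 4.6 Finishing up

Throughout a trial, $W\ge k/6$. So Lemma 15 gives $\langle1\rangle=O(k^{\alpha-1})$. In particular, the trial reaches its time limit with probability $o(1)$. By Lemma 12, it has an accident with probability $o(1)$.

By Lemmas 8(i), 11 and 12, the expected number of steps that decrease $\|\nu\|$ is at most
$$O(\langle G\rangle)+\kappa^{O(1)}\langle G\,\mathbf 1_{\rm dirty}\rangle+\langle\rho_{\rm acc}\rangle=O(k^\alpha)=O(\sqrt\kappa).$$
A fall of $\kappa$ needs at least $\kappa/8$ such steps, so it too has probability $o(1)$. We have shown the following.

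$(\ast)$ *Start from typical tables with $k/2\le\|\nu\|<k$, and any history. With probability at most $1/2$, $\|\nu\|$ falls by $\kappa$ before it reaches $k$ and before a table becomes atypical.*

**Proof of Theorem 3:** Let $\gamma=\varepsilon/2$ and $T=\lfloor\exp(n^\gamma)\rfloor$. Each of $X_s,Y_s$ is uniform. By Lemma 5, all these tables are typical for $s\le T$, except with probability $2(T+1)\exp(-\Omega(\kappa))$.

Suppose that $X_0$ is typical and $\|\nu_0\|<k$. Then all but $k+\kappa$ columns of $X_0$ lie at points occupied by columns of $Y_0$. Given $Y_0$, this allows at most
$$2^nn^n(n\lambda+1)^{2(k+\kappa)}\le(4n)^n$$
projections. On the other hand,
$$|\Pi|=\binom{n\lambda+n-1}{n-1}^2\ge\lambda^{2(n-1)},$$
and $\lambda\ge n^{9/10}$. By (2), the event has probability at most $\exp(-n)$.

Now suppose that $\|\nu_0\|\ge k$, that the tables stay typical, and that $\|\nu\|$ drops below $k/2$ by time $T$. Then at some time $s\le T$ it lies in $[k-8,k)$, and afterwards it drops below $k/2$ without returning to $k$. Each fall of $\kappa$ overshoots by at most 8, so this requires at least $\kappa/3$ successive falls of the kind in $(\ast)$. For each fixed $s$, the probability is at most $2^{-\kappa/3}$.

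Since $n^\gamma=o(\kappa)$, all these probabilities sum to less than $\exp(-n^\gamma)$. Outside these events, $\|\nu_s\|\ge k/2$ for every $s\le T$. The two tables then differ in at least $k/4\ge n^\gamma$ columns, however the columns are ordered. $\square$

## 5 Coupling from the past and path coupling

**Corollary 16** *Fix $m\ge3$, and let $n$ be large. Take the margins and the constant $\gamma$ of Theorem 3, and put $T=\lfloor\exp(n^\gamma)\rfloor$.*

*(i) Let $f_1,f_2,\dots$ be independent, identically distributed random maps of $\Sigma_{r,c}$ with $\Pr[f_1(X)=X']=P(X,X')$ for all $X,X'$. Then $f_1\circ\dots\circ f_T$ is constant with probability at most $\exp(-n^\gamma)$.*

*(ii) Take any metric on $\Sigma_{r,c}$ whose non-zero values lie in $[1,L]$. Suppose that every pair of tables has a one-step coupling that multiplies their distance by at most $1-\beta$ in expectation. Then $\beta\le\log(2L)/T$.*

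**Proof:** (i) Applying $f_T,\dots,f_1$ in turn to two independent uniform tables is a Markovian coupling. If the composition is constant, the tables have met.

(ii) Iterate the given couplings from independent uniform tables. Then $1/2\le\Pr[X_T\ne Y_T]\le L\exp(-\beta T)$. $\square$

By part (i), coupling from the past with $\mathcal M_{2\times2}$ takes stretched exponential time on these margins, for every update rule and every method of detecting coalescence. Part (ii) excludes inverse-polynomial contraction in any metric for which $\log L$ is polynomial in $n$.

Theorems 2 and 3 together settle the question for each constant $m\ge2$. The chain has Markovian couplings that meet in time polynomial in $n$ and $\log N$, for all margins and starting tables, if and only if $m=2$.

We have not tried to optimise $\gamma$. The proof does not cover couplings that look ahead in time, or the heat-bath chain on wider windows that is also studied in [2].
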